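# The Horizon Effect in Dynamic Mean-Variance Analysis for Log Returns

Claude

*Autonomous unpublished manuscript*

We give conditions under which a time-consistent mean-variance investor in log returns holds more stock at longer horizons. The market has one stock, Brownian information, an interest rate bounded below, and a mild exponential moment. The interest rate and a nonnegative Sharpe ratio increase with a state variable that moves against the stock. Our main assumption is that, given all news orthogonal to the stock, the path of the state is affiliated under both the physical and the risk-neutral measure. This holds for one-dimensional diffusions in a random environment and, under a stability condition, for multi-factor and rough models with completely monotone kernels. In every such market, and for every risk aversion, the stock weight in the equilibrium given by the largest solution of the associated backward equation is nonnegative and nondecreasing in the horizon, state by state. Among smooth utilities of terminal wealth with relative risk aversion bounded above and away from zero, only the logarithm, which has no horizon effect, shares this property. CRRA investors with risk aversion above one do obey the rule when a single Brownian motion drives the state. For Lipschitz one-factor diffusions with additive noise, both investors obey it under constant, nonnegative bounds on their exposure.

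*Key words:* portfolio choices, investment horizon, intertemporal hedging, affiliation, rough volatility

---

## 1. Introduction

Investors with long horizons are routinely advised to hold more stock. With constant investment opportunities and constant relative risk aversion (CRRA), the model of Merton [27] gives no support to this advice. The usual defense is that investment opportunities improve after stock prices fall, so that stocks hedge their own risk. In continuous time, that defense rests mostly on explicit formulas for affine models and on numerical work.

Dai, Jin, Kou, and Xu [10] introduce a dynamic mean-variance criterion for log returns (log-MV) and test it against three conventional rules: wealthier investors put more money in stock, the stock weight grows with the horizon, and a stock with a positive premium is not sold short. They confirm the rules in two one-factor models by solving Riccati equations, in one case only for the average weight. In both models their policy resembles the CRRA policy. Two questions remain. Do the rules come from the criterion or from the two examples? And does the criterion deliver anything that expected utility cannot?

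We answer both questions with four results.

(1) The log-MV policy obeys all three rules, state by state, in every *countercyclical affiliated* market. Besides integrability and sign conditions, this means that the path of the state, given the news orthogonal to the stock, is affiliated under the physical and risk-neutral measures. No Markov, affine, or stationary structure is needed, and the number of factors is arbitrary; see Theorem 1.

(2) Affiliation holds for one-dimensional diffusions and for stable nonlinear Volterra equations with additive noise and completely monotone kernels. It cannot be weakened to a positive, decaying response to shocks; see Propositions 2 and 3.

(3) Among smooth utilities with relative risk aversion bounded above and away from zero, only the logarithm obeys the horizon rule in all these markets. A Black–Scholes market and a Heston market eliminate everything except CRRA utilities with risk aversion at least one. Two Ornstein–Uhlenbeck factors then eliminate risk aversion above one. When a single Brownian motion drives the state, these CRRA investors do obey the rule; see Theorems 2 and 3.

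(4) For Lipschitz one-factor diffusions with additive noise, we give a necessary and sufficient condition for the hedging term of either investor to grow with the horizon under constant exposure limits. It covers the Gaussian mean return model without short sales or borrowing; see Theorem 4.

### 1.1. Literature Review: General Literature

Kim and Omberg [25], Wachter [30], and Liu [26] obtain horizon effects for CRRA investors from closed forms. Barberis [6] finds them numerically under constraints. For general utility and independent returns, Gollier and Zeckhauser [17] link the effect to convex risk tolerance. Gollier [16] signs the hedging demand in a two-period model. Theorem 3 shows that convex risk tolerance and mean reversion, each of which favors the rule, can violate it in combination. Detemple and Rindisbacher [12] decompose optimal portfolios by a horizon-dependent change of measure, a device that we also use. Recent work such as Abi Jaber et al. [1] solves investment problems with rough volatility. We are not aware of an earlier general theorem on the horizon effect in nonlinear markets with several factors or with memory.

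Affiliation is the name given by Milgrom and Weber [28] to the lattice condition of Fortuin, Kasteleyn, and Ginibre [15]. It is also known as multivariate total positivity (Karlin and Rinott [24]), and Athey [5] develops its use in comparative statics. For diffusions it goes back to Karlin and McGregor [23]. For Volterra equations, Alfonsi [4] and Cañadas and Friesen [8] prove comparison principles. We need an ordering that survives a reweighting of paths, which affiliation provides.

### 1.2. Literature Review: Dynamic Mean Variance Analysis

Basak and Chabakauri [7] derive the time-consistent mean-variance policy for terminal wealth. Their dollar demand is independent of wealth and need not be monotone in the horizon. The work closest to ours is [10], together with its extension to the Volterra Heston model by Han and Wong [19]. Table 1 compares the results.

**Table 1. Results on the horizon rule**

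| | Investor | Market | Finding |
|---|---|---|---|
| Wachter [30] | CRRA | One Gaussian factor, complete | Holds for a positive premium |
| Dai et al. [10] | Log-MV | Heston; one Gaussian factor | Holds; holds on average |
| Theorem 1 | Log-MV | Countercyclical affiliated | Holds state by state |
| Theorem 3 | Expected utility | The same class | Fails somewhere unless logarithmic |

The equilibrium is described by a backward stochastic differential equation (BSDE) taken from [10]. Its solvability belongs to the known theory of convex quadratic BSDEs; see Delbaen, Hu, and Richou [11], whose entropy argument we borrow. With several factors the equation has no explicit solution. Our main technical step is to construct the solution by operations that each preserve affiliation.

Section 2 sets up the model, and Section 3 states the main theorem. Section 4 turns to expected utility, Section 5 adds constraints, and Section 6 concludes. All proofs are in the Online Supplement.

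## 2. Log Mean-Variance Criterion

### 2.1. Problem Setting

Let $B$ be a scalar Brownian motion and $B^\perp$ an independent $d$-dimensional one, defined on the product of their Wiener spaces over $[0,\bar T]$. Their augmented filtrations are $\mathcal B_t$ and $\mathcal H_t$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t=\mathcal B_t\vee\mathcal H_t$. A bond pays interest $r_t$, and the stock follows

$$dS_t/S_t=(r_t+\sigma_t\theta_t)\,dt+\sigma_t\,dB_t,$$

where $r$, $\theta$, and $\sigma>0$ are progressively measurable. We call $B^\perp$ the *outside news*.

**Assumption A.** The rate $r$ is bounded below, and $\mathbb E\exp\big(\epsilon\int_0^{\bar T}(|r_t|+\theta_t^2)dt\big)<\infty$ for some $\epsilon>0$.

A stock weight $\pi$ has exposure $u=\sigma\pi$, and log wealth satisfies

$$dR_t=(r_t+\theta_tu_t-\tfrac12u_t^2)\,dt+u_t\,dB_t. \tag{1}$$

For a horizon $T\le\bar T$ and a constant $\gamma>0$, the log-MV criterion is

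$$J_t(u)=\mathbb E_t[R_T]-\frac\gamma2\operatorname{Var}_t[R_T].$$

A progressively measurable $u$ is admissible if $\int_0^Tu_t^2dt\in L^2$. Since the market need not be Markovian, we perturb processes as in Hu, Jin, and Zhou [20], at almost every date.

DEFINITION 1. An admissible $u$ is an equilibrium if, for almost every $t<T$ and every bounded progressively measurable $v$,

$$\mathbb E\big[(J_t(u+v\mathbf 1_{[t,t+h)})-J_t(u))^+\big]=o(h)\quad\text{as }h\downarrow0.$$

### 2.2. An Equilibrium Solution

Put $k=\gamma/(1+\gamma)$ and $\kappa=k^2$. In our notation, the BSDE of [10] is

$$dY_t=-\Big[r_t+\frac{\theta_t^2}2-\frac\kappa2(\theta_t+Z_t)^2\Big]dt+Z_t\,dB_t+Z_t^\perp\cdot dB_t^\perp,\qquad Y_T=0. \tag{2}$$

A solution must satisfy $\int_0^TZ_t^2dt\in L^2$ and $\int_0^T|Z_t^\perp|^2dt\in L^1$.

PROPOSITION 1. *Under Assumption A, equation (2) has a solution whose $Y$-component dominates that of every other solution. Writing $Z^T$ for its $Z$-component, the policy*

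$$\pi_t^T=\frac{(1-k)\theta_t}{\sigma_t}-\frac{kZ_t^T}{\sigma_t} \tag{3}$$

*is an equilibrium, and $Y_t=\mathbb E_t[R_T-R_t]$.*

We call (3) *the log-MV policy*. Among the equilibria given by (2), it has the highest expected log return. In the one-factor setting it agrees with formula (16) of [10]; see Supplement B.5. Its two terms are the myopic demand and the hedging demand.

Since (3) does not depend on wealth, all three conventional rules follow if, for all $T<T'\le\bar T$,

$$0\le\frac{\theta_t}{(1+\gamma)\sigma_t}\le\pi_t^T\le\pi_t^{T'}\qquad dt\otimes d\mathbb P\text{-a.e. on }[0,T]. \tag{4}$$

## 3. Portfolio Choices for Affiliated Markets

### 3.1. Affiliation

Let $X$ be a continuous process with values in an open interval. A *grid* consists of finitely many dates and, for each date, a finite partition of $\mathbb R$ into left-open, right-closed intervals. It assigns to $X$ the vector $q(X)$ of the indices of the intervals visited. Vectors are ordered coordinatewise.

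DEFINITION 2. The process $X$ is *affiliated* under a finite measure $\mathbb M$ if, for every grid, $p(x)=\mathbb M(q(X)=x)$ satisfies

$$p(x)p(y)\le p(x\vee y)\,p(x\wedge y)\quad\text{for all }x,y. \tag{5}$$

Thus high values of the state at some dates make high values at other dates more likely, whatever is known about the state at the remaining dates.

DEFINITION 3. Let $\beta$ be a Brownian motion and $\vartheta(t,x)$ a continuous function. The pair $(X,\vartheta)$ is an *affiliated response* to $\beta$ if:

(a) $X$ generates the filtration of $\beta$, and there is an Itô process $I$ with strictly negative $d\beta$-coefficient such that each $I_t$ is an increasing functional of $X$ on $[0,t]$;

(b) $L^{(a)}=\mathcal E\big(-a\int\vartheta(t,X_t)d\beta_t\big)$ is a martingale for every $a\in[0,1]$;

(c) $X$ is affiliated under both $\mathbb P$ and $L^{(1)}_{\bar T}\mathbb P$.

Here an *increasing functional* is a limit in probability of nondecreasing functions of grid vectors. Condition (a) says that a positive shock lowers the state. For a diffusion one takes $I=X$.

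### 3.2. A General Theorem

DEFINITION 4. A market satisfying Assumption A is *countercyclical affiliated* if there is a continuous adapted process $X$ with the following properties, for almost every fixed path of $B^\perp$:

(a) $r_t=r(t,X_t)$ and $\theta_t=\theta(t,X_t)\ge0$ for continuous functions that are nondecreasing in $x$;

(b) $(X,\theta)$ is an affiliated response to $B$.

The functions $r$ and $\theta$, and the dynamics of $X$, may depend on the outside news in any adapted way. The market can therefore have many factors although $X$ is scalar. The definition does not involve the investor.

**THEOREM 1.** *In every countercyclical affiliated market, and for every $\gamma>0$, the log-MV policy satisfies (4).*

The idea of the proof is to release the outside news in small packets, slightly early. Between two packets the market is complete, and the investor in effect reweights paths by a geometric mean of the physical and risk-neutral densities. At each packet she averages her expected log return, which amounts to another geometric mean of densities. Geometric means preserve (5). Hence the value of an additional year of investment is an increasing functional of the state. It therefore moves against the stock and adds to the hedging demand.

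### 3.3. Two Classes of Markets

PROPOSITION 2. *Let $b,\nu,\vartheta$ be continuous in $(t,x)$. Then $(X,\vartheta)$ is an affiliated response to $\beta$ in each of the following cases.*

*(i) Diffusions. The state solves $dX_t=b(t,X_t)dt-\nu(t,X_t)d\beta_t$ in an open interval, from a fixed initial point, with $\nu>0$. The functions $b,\nu,\vartheta$ are locally Lipschitz in $x$, uniformly in $t$. For every $a\in[0,1]$, the solution with drift $b+a\nu\vartheta$ stays in the interval.*

*(ii) States with memory. For a continuous function $x_0$,*

$$X_t=x_0(t)+\int_0^tK(t-s)\big(b(s,X_s)\,ds-d\beta_s\big). \tag{6}$$

*The kernel $K\ne0$ is completely monotone, and $K(t)=O(t^{H-1/2})$ at zero for some $H>0$. The functions $b$ and $\vartheta$ are Lipschitz in $x$, uniformly in $t$, and*

$$\partial_xb\le\delta,\qquad\partial_x(b+\vartheta)\le\delta,\qquad\delta:=1\Big/\int_0^\infty K(t)\,dt\ \ge0. \tag{7}$$

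Condition (7) says that the feedback of the state on itself is at most critical under both measures. To use Proposition 2 in Theorem 1, take $\beta=B$ and let $x_0,b,\nu,\vartheta$ depend on the outside news.

For example, let $r$ be constant and $X=\sum_{j=1}^nX^j$, where

$$dX_t^j=-\lambda_jX_t^j\,dt-c_j\,dB_t+\nu_j\cdot dB_t^\perp,\qquad\lambda_j>0,\quad c_j\ge0,\quad\textstyle\sum_jc_j>0.$$

This is (6) with $K(t)=\sum_jc_je^{-\lambda_jt}$ and $b=0$. Hence (4) holds for every Lipschitz Sharpe ratio $\theta(X)\ge0$ with

$$0\le\theta'\le\Big(\sum_jc_j/\lambda_j\Big)^{-1},$$

whatever the loadings $\nu_j$. For the one-factor parameters of [30] used in [10], this bound is about $4.5$, while the slope in that model is $1$. Similarly, the rough kernel $t^{H-1/2}$ with $0<H<1/2$ is covered when $b=-\lambda x$ and $0\le\theta'\le\lambda$. In both examples Assumption A follows from Gaussian tails.

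Affiliation is more than a positive response to shocks that dies out.

PROPOSITION 3. *Fix $\gamma>0$ and a constant $\theta>0$. Let $K(t)=(1+t)e^{-t}$ and $X_t=-\int_0^tK(t-s)(dB_s+\kappa\theta\,ds)$. There is a smooth bounded rate $r(t,x)$, nondecreasing in $x$, for which the log-MV policy violates the last inequality in (4).*

This kernel is positive and decreasing, but it is strictly log-concave. Completely monotone kernels are log-convex.

## 4. A Comparison with Expected Utility

### 4.1. Similarity under One Source of News

Let $\beta=\varrho B+\sqrt{1-\varrho^2}B_1^\perp$ with $\varrho\in(0,1]$. In the notation of [10], $\beta=-B^X$ and $\varrho=-\rho$.

**THEOREM 2.** *Suppose that Assumption A holds, and that $r_t=r(t,X_t)$ and $\theta_t=\theta(t,X_t)\ge0$ for deterministic continuous functions nondecreasing in $x$. If $(X,\varrho\theta)$ is an affiliated response to $\beta$, then (4) holds both for the log-MV policy and for the optimal policy of a CRRA investor with relative risk aversion $1+\gamma$.*

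The theorem includes the Heston model with a positive premium, negative correlation, and the Feller condition. With Proposition 2, it extends the horizon effect in Merton's problem to nonlinear diffusions and to states with memory.

### 4.2. An Impossibility Theorem

Consider three time-homogeneous markets with $r=0$.

(M1) *Black–Scholes:* $\sigma=\theta=1$.

(M2) *Heston:* $\sigma=\theta=\sqrt X$, where $dX=(1-X/4)\,dt-\sqrt X\,dB$.

(M3) *Two factors:* $\sigma=1$ and $\theta=\sqrt{2+\tanh(X^1+X^2-1)}$, where, for $\lambda,\varepsilon>0$,

$$dX^1=-\lambda X^1dt-\varepsilon\,dB,\qquad dX^2=-X^2dt+dB_1^\perp.$$

All three are countercyclical affiliated by Proposition 2(i), with states $-B$, $X$, and $X^1$, respectively. A utility *obeys the horizon rule* in such a market if its optimal stock weight, at each wealth level and state, is nondecreasing over the horizons at which the problem has a finite value.

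**THEOREM 3.** *Let $U\in C^2(0,\infty)$ be a utility of terminal wealth with $U'>0$ and with relative risk aversion bounded above and away from zero.*

*(i) If $U$ obeys the horizon rule in (M1) and (M2), then it is CRRA with relative risk aversion at least one.*

*(ii) Every CRRA utility with relative risk aversion above one violates the rule in (M3) for some $\lambda$ and $\varepsilon$.*

*Consequently, up to affine transformations, only $U=\ln$ obeys the rule in every countercyclical affiliated market.*

The logarithmic investor ignores the horizon. Thus no utility in this class has a horizon effect and also gives it the conventional sign throughout these markets. The log-MV criterion does both.

Part (ii) explains why the resemblance found in [10] ends with one factor. A CRRA investor overweights bad outside news. In (M3), a temporary rise in $X^1$ makes early opportunities more sensitive to the persistent factor $X^2$. She then puts more weight on low paths of $X^2$, and values distant opportunities less. The generator in (2) does not contain $Z^\perp$, so the log-MV investor makes no such adjustment.

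## 5. Extension to Portfolio Constraints

With $\beta$ as in Section 4.1, let $dX_t=m(t,X_t)dt-\nu\,d\beta_t$, where $\nu>0$ is constant and $m,r,\theta$ are Lipschitz in $(t,x)$. We drop Assumption A and let $\theta$ change sign. Exposures, including the perturbed ones in Definition 1, must lie in a fixed compact interval $[\underline u,\bar u]$. Put

$$\hat u(t,x,z)=\big[((1-k)\theta-k\varrho z)\vee\underline u\big]\wedge\bar u,$$

$$g^{MV}=r+\theta\hat u-\tfrac12\hat u^2,\qquad g^{CRRA}=g^{MV}-\tfrac\gamma2(\hat u^2+2\varrho\hat uz+z^2).$$

**THEOREM 4.** *For either choice of $g$, the equation*

$$f_t+mf_x+\tfrac12\nu^2f_{xx}+g(t,x,-\nu f_x)=0,\qquad f(T,\cdot)=0, \tag{8}$$

*has a unique classical solution $f^T$ with bounded $f_x^T$. The exposure $\hat u(t,X_t,-\nu f_x^T)$ is a constrained log-MV equilibrium or the constrained CRRA optimum, respectively. Moreover, the following are equivalent:*

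*(i) $0\le f_x^T\le f_x^{T'}$ for all $T<T'\le\bar T$;*

*(ii) $g(t,\cdot,0)$ is nondecreasing for every $t$.*

*They imply that the stock weight is nondecreasing in the horizon in every state. They hold whenever $\underline u\ge0$ and $r,\theta$ are nondecreasing in $x$.*

The Gaussian mean return model with negative correlation has constant $\sigma$ and $\theta=X$. With $0\le\pi\le1$, Theorem 4 gives the rule in every state, for both investors.

## 6. Conclusion

The conventional rules hold for the log-MV policy in every countercyclical affiliated market, including nonlinear markets with many factors or with memory. Within the class of utilities in Theorem 3, expected utility cannot match this unless it has no horizon effect at all. Our analysis treats one stock and no consumption, and it treats constraints only for one factor. Removing these restrictions is left open.

## Online Supplement

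### A. Two Lemmas on Affiliation

We use the four functions theorem [3, 24]. On a product of finite chains with counting measure, or on $\mathbb R^n$ with Lebesgue measure, nonnegative functions with $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$ satisfy $\int f_1\int f_2\le\int f_3\int f_4$. It has three standard consequences for a law satisfying (5).

(F1) Inequality (5) passes to coarser grids, and from a density on $\mathbb R^n$ to all its grids.

(F2) Given some coordinates, the conditional mean of a nondecreasing function is nondecreasing in those coordinates, on their support.

(F3) Given some coordinates, two nondecreasing functions have nonnegative conditional covariance.

In this section, $X$ generates the filtration $\mathcal B_t$ of a Brownian motion $\beta$. Let $\mathcal I_t$ be the convex cone of increasing functionals of $X$ on $[0,t]$. It is closed under limits in probability and under continuous nondecreasing maps. By Riemann sums, it contains $\int_s^tv(s',X_{s'})ds'$ when $v$ is continuous and nondecreasing in $x$.

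Let $\mathcal A_t$ be the set of positive, integrable, $\mathcal B_t$-measurable $\ell$ such that $X$ restricted to $[0,t]$ is affiliated under $\ell\mathbb P$. A superscript $\ell$ refers to this measure, normalized.

**LEMMA 1.** *Let $s\le t$.*

*(i) If $\ell\in\mathcal A_t$, then $\mathbb E[\ell\mid\mathcal B_s]\in\mathcal A_s$. For continuous $v$, the variable $\ell\exp(-\int_0^sv(s',X_{s'})ds')$ belongs to $\mathcal A_t$ whenever it is integrable.*

*(ii) Let $\ell_\alpha\in\mathcal A_t$ and $F_\alpha\in\mathcal I_t$, where $\alpha$ ranges over a probability space. If $\ell$, $\ln\ell$, and $F$ are jointly integrable, then $\exp\int\ln\ell_\alpha\,d\alpha\in\mathcal A_t$ and $\int F_\alpha\,d\alpha\in\mathcal I_t$.*

*(iii) If $\ell\in\mathcal A_t$ and $F,G\in\mathcal I_t$ are bounded, then $\mathbb E^\ell[F\mid\mathcal B_s]\in\mathcal I_s$ and $\operatorname{Cov}^\ell(F,G\mid\mathcal B_s)\ge0$.*

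*(iv) For an affiliated response with $\mathbb E\int_0^{\bar T}\vartheta^2dt<\infty$, we have $L_t^{(a)}\in\mathcal A_t$ for all $a\in[0,1]$.*

**Proof.** Given a grid $q$ in $[0,t]$, take successive refinements $q^n$ whose dates include $s$ and become dense, and whose cut points become dense. They generate $\mathcal B_t$, and their coordinates up to time $s$ generate $\mathcal B_s$. By (F1), if densities $\ell_n$ converge in $L^1$ and $\ell_n\mathbb P$ satisfies (5) on $q^n$, then the limit satisfies (5) on $q$.

(i) The first claim is immediate. If $v$ is bounded below, replace the integral by a Riemann sum evaluated on $q^n$. The resulting weight is a product of functions of single coordinates, so it preserves (5). The weights converge boundedly. For general $v$, use $v\vee(-j)$ and monotone convergence.

(ii) Put $\ell_{\alpha,n}=\mathbb E[\ell_\alpha\mid q^n]$. The bounds $\mathbb E[\ln\ell_\alpha\mid q^n]\le\ln\ell_{\alpha,n}\le\ell_{\alpha,n}$ give uniform integrability, so $\ln\ell_{\alpha,n}\to\ln\ell_\alpha$ in the joint $L^1$ norm. The geometric means $\exp\int\ln\ell_{\alpha,n}d\alpha$ are dominated by the uniformly integrable arithmetic means, so they converge in $L^1$. The mass that such a geometric mean gives to a cell of $q^n$ is the geometric mean of the masses under $\ell_\alpha\mathbb P$. These masses satisfy (5). The second claim holds because $\mathcal I_t\cap L^1$ is closed and convex in $L^1$.

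(iii) By truncation and approximation, we may take $F$ and $G$ to be nondecreasing functions of $q$. Condition on the coordinates of $q^n$ up to time $s$, apply (F2) and (F3), and use martingale convergence. A nondecreasing function on the support extends to the whole grid by taking its maximum over support points below a given point, or its overall minimum if there are none.

(iv) We have $L_t^{(a)}=(L_t^{(1)})^a\,1^{1-a}\exp\big(\tfrac12a(1-a)\int_0^t\vartheta^2ds\big)$. Apply (ii) and then (i). □

**LEMMA 2.** *Let $X$ be affiliated under $\mathbb P$. Let $U^1,U^2$ be Itô processes on a compact time interval, with $d\beta$-coefficients $z^1,z^2$. If $U_t^1,U_t^2\in\mathcal I_t$ for every $t$, then $z^1z^2\ge0$ almost everywhere.*

**Proof.** For almost every $t$,

$$h^{-1/2}\big(U^j_{t+h}-U^j_t-z_t^j(\beta_{t+h}-\beta_t)\big)\to0\quad\text{in probability}.$$

Indeed, after localization, this is the Lebesgue differentiation theorem for the drift in $L^1$ and for $z^j$ in $L^2$.

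By Lemma 1(iii), the variables $\tanh((U^j_{t+h}-c_j)/\sqrt h)$ have nonnegative covariance given $\mathcal B_t$, for any constants $c_j$. By approximation with simple functions, we may take $c_j=U_t^j$. Letting $h\downarrow0$ gives

$$\int_{\mathbb R}\tanh(z_t^1y)\tanh(z_t^2y)\,e^{-y^2/2}dy\ge0.$$

This integral has the sign of $z_t^1z_t^2$. □

### B. Proofs of Theorems and Propositions

Adding a constant to $r$ changes neither the log-MV nor the CRRA policy. Under Assumption A we therefore take $r\ge0$. Put

$$R_t^*=\int_0^t(r+\tfrac12\theta^2)ds+\int_0^t\theta\,dB,\qquad A=\int_0^T(r+\tfrac12\theta^2)ds,\qquad V^a=r+\tfrac12(1-a)\theta^2.$$

#### B.1. Proof of Proposition 1

*Step 1: Verification.* Given a solution of (2), let $u=(1-k)\theta-kZ$. The drift in (1) equals the generator in (2), so $R_t+Y_t=\mathbb E_t[R_T]$. A perturbation changes $R_T$ by

$$\Delta=G+\int_t^{t+h}v\,dB,\qquad G=\int_t^{t+h}\big(v(\theta-u)-\tfrac12v^2\big)ds.$$

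It changes $J_t$ by $\mathbb E_tG-\gamma\mathbb E_t[M\Delta]-\frac\gamma2\operatorname{Var}_t\Delta$, where $M=\int_t^{t+h}((u+Z)dB+Z^\perp\cdot dB^\perp)$.

At Lebesgue points of $\mathbb E[\theta^2+u^2+Z^2+|Z^\perp|^2]$, we have $\|G\|_2=O(h)$ and $\|M\|_2=O(\sqrt h)$. Up to $O(h^{3/2})$ in $L^1$, the change in $J_t$ is therefore

$$\mathbb E_t\int_t^{t+h}\Big[v\big(\theta-u-\gamma(u+Z)\big)-\frac{1+\gamma}2v^2\Big]ds. \tag{9}$$

Since $\theta-u=\gamma(u+Z)$, this is nonpositive.

*Step 2: Early release of news.* Let $t_i=(i2^{-n}\bar T)\wedge T$, and put $\mathcal F_t^n=\mathcal B_t\vee\mathcal H_{t_{i+1}}$ for $t\in[t_i,t_{i+1})$. Write $\ell_t=e^{-\kappa(R_t^*+Y_t^n)}$, and define $Y^n$ backward from $Y^n_{T-}=0$ by

$$\ell_t=\mathbb E[\ell_{t_{i+1}-}\mid\mathcal F_t^n]\ \ \text{on }[t_i,t_{i+1}),\qquad Y^n_{t_i-}=\mathbb E[Y^n_{t_i}\mid\mathcal F_{t_i}]. \tag{10}$$

The supermartingale property of $e^{-\kappa R^*}$ and Jensen's inequality give, by induction, $0\le Y_t^n\le\mathbb E[\int_t^T(r+\frac12\theta^2)ds\mid\mathcal F_t^n]$.

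On each interval, martingale representation gives $d\ell=-\kappa\ell\zeta^ndB$. Thus $Y^n$ has $dB$-coefficient $Z^n=\zeta^n-\theta$. With $y_n=Y^n_{0-}$ and $N^n=\sum_{t_i<T}(Y^n_{t_i}-Y^n_{t_i-})$,

$$R_T^*=y_n+\frac\kappa2\int_0^T(\zeta^n)^2dt+\int_0^T\zeta^ndB+N^n. \tag{11}$$

The process $R^*+Y^n$ is an $\mathcal F^n$-submartingale with compensator $\frac\kappa2\int(\zeta^n)^2dt$. Its maximal function is bounded in $L^2$, uniformly in $n$. By the energy inequality for compensators, $\int_0^T(\zeta^n)^2dt$ is bounded in $L^2$, and then so is $N^n$. Finally,

$$\Lambda^n:=\mathcal E\Big(-\kappa\int\zeta^ndB\Big)_T=e^{-\kappa(R_T^*-y_n-N^n)}=\prod_i\frac{\ell_{t_{i+1}-}}{\ell_{t_i}}$$

has mean one.

*Step 3: Convergence.* The argument is modeled on the convergence of entropy projections [9]. Let $\mathcal N_n$ be the space of sums $\sum_i\Delta_i$, where $\Delta_i$ is integrable, $\mathcal F^n_{t_i}$-measurable, and centered given $\mathcal F_{t_i}$. Then $N^n\in\mathcal N_n$. Splitting each $\Delta_i$ into martingale differences along the finer news dates shows that $\mathcal N_n\subset\mathcal N_m$ for $m\ge n$.

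For $N\in\mathcal N_n$, equation (10) and Jensen's inequality given $\mathcal F_{t_i}$ yield

$$\mathbb E\big[\ell_{t_{i+1}-}e^{\kappa\sum_{j\le i}\Delta_j}\big]=\mathbb E\big[\ell_{t_i}e^{\kappa\sum_{j\le i}\Delta_j}\big]\ge\mathbb E\big[\ell_{t_i-}e^{\kappa\sum_{j<i}\Delta_j}\big].$$

Hence $\mathbb Ee^{-\kappa(R_T^*-N)}\ge e^{-\kappa y_n}$. Applying this at level $m\ge n$ to $(N^n+N^m)/2$ gives

$$1\ge\mathbb E\sqrt{\Lambda^n\Lambda^m}\ge e^{-\kappa(y_m-y_n)/2}.$$

So $y_n$ increases to a limit $y\le\mathbb EA$, and $\sqrt{\Lambda^n}$ is Cauchy in $L^2$. Moreover,

$$\sqrt{\Lambda^n\Lambda^m}=\mathcal E^{n,m}\exp\Big(-\frac{\kappa^2}8\int_0^T(\zeta^n-\zeta^m)^2dt\Big),\qquad\mathcal E^{n,m}=\mathcal E\Big(-\frac\kappa2\int(\zeta^n+\zeta^m)dB\Big)_T.$$

Since $\mathbb E\mathcal E^{n,m}\le1$, the nonnegative difference $\mathcal E^{n,m}-\sqrt{\Lambda^n\Lambda^m}$ tends to zero in $L^1$. Since $\ln\mathcal E^{n,m}$ is bounded in $L^1$, it follows that $\int_0^T(\zeta^n-\zeta^m)^2dt\to0$ in probability.

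By the bound in Step 2, $\zeta^n$ converges in $L^2(dt\otimes d\mathbb P)$ to some $\zeta$ with $\int_0^T\zeta^2dt\in L^2$. The limit has an $\mathcal F$-progressive version because $\bigcap_n\mathcal F_t^n=\mathcal F_t$. By (11), $N^n$ converges in $L^1$ and weakly in $L^2$. Each $N^n$ is centered and orthogonal to all square-integrable integrals $\int\phi\,dB$ with $\mathcal F$-progressive $\phi$. Its limit therefore has the form $\int_0^TZ^\perp\cdot dB^\perp$.

Passing to the limit in (11) gives a solution of (2) with $Z=\zeta-\theta$. It has two further properties:

$$Y_t=\lim_n\mathbb E_t[Y_t^n]\ge0,\qquad\Lambda:=\mathcal E\Big(-\kappa\int(\theta+Z)dB\Big)_T\ \text{ has mean one}. \tag{12}$$

*Step 4: Any solution with $Y\ge0$ and $\mathbb E\Lambda=1$ is the largest.* Under $\Lambda\mathbb P$, the process $Y+\int(V^\kappa+\frac\kappa2Z^2)dt$ is a nonnegative local martingale. Hence $\mathbb E^\Lambda\int_0^T(\theta^2+Z^2)dt<\infty$, and so $\mathbb E[\Lambda\ln\Lambda]<\infty$.

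For another solution $(Y',Z')$, the process $Y'-Y$ has drift $\frac\kappa2(Z'-Z)^2$ under $\Lambda\mathbb P$. It is bounded above by $A^*=\sup_t\mathbb E_tA$. By Assumption A and Doob's inequality, $A^*$ has an exponential moment. Young's inequality then gives $\mathbb E[\Lambda A^*]<\infty$. Localization and Fatou's lemma yield $Y_t'-Y_t\le0$. □

#### B.2. Proof of Theorem 1

Fix $n$, and let $Y$ and $Y'$ be the processes (10) for the horizons $T$ and $T'$. They have the same news dates before $T$. Put $D=Y'-Y$, and let $\ell$ be associated with $Y$.

Fix the path of $B^\perp$. By Fubini's theorem, the first operation in (10) is then conditional expectation on the Wiener space of $B$, and Section A applies for almost every path. We claim that

$$Y_t,Y_t'\in\mathcal I_t,\qquad\ell_t\in\mathcal A_t,\qquad0\le D_t\in\mathcal I_t, \tag{13}$$

and that the same holds for left limits. We use backward induction, first for $Y$ and $Y'$ up to their own horizons, and then for $\ell$ and $D$.

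*Terminal values.* The processes $Y$ and $Y'$ end at zero. Next,

$$\ell_{T-}=e^{-\kappa R_T^*}=L_T^{(\kappa)}e^{-\kappa\int_0^TV^\kappa dt}\in\mathcal A_T$$

by Lemma 1(i) and (iv). Once the claim for $Y'$ is known, $D_{T-}=Y'_{T-}$ is a nonnegative element of $\mathcal I_T$.

*Between news dates.* For $t\in[t_i,t_{i+1})$, Bayes' rule gives

$$e^{-\kappa Y_t}=\mathbb E^{L^{(\kappa)}_{t_{i+1}}}\Big[e^{-\kappa(\int_t^{t_{i+1}}V^\kappa ds+Y_{t_{i+1}-})}\,\Big|\,\mathcal B_t\Big],\qquad e^{-\kappa D_t}=\mathbb E^{\ell_{t_{i+1}-}}\big[e^{-\kappa D_{t_{i+1}-}}\mid\mathcal B_t\big].$$

The function $V^\kappa$ is nonnegative and nondecreasing in $x$. So both integrands are bounded, and their negatives are increasing functionals. Lemma 1(iii) gives $Y_t,D_t\in\mathcal I_t$, and the same argument applies to $Y'$. Also $D_t\ge0$, and $\ell_t\in\mathcal A_t$ by Lemma 1(i).

*At a news date.* Fix $B^\perp$ only up to $t_i$, and let $\alpha$ denote its later increments. The path of $X$ on $[0,t_i]$ does not depend on $\alpha$. Neither do $R^*_{t_i}$, $\mathcal I_{t_i}$, and $\mathcal A_{t_i}$. By (10),

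$$Y_{t_i-}=\int Y_{t_i}\,d\alpha,\qquad D_{t_i-}=\int D_{t_i}\,d\alpha,\qquad\ell_{t_i-}=\exp\int\ln\ell_{t_i}\,d\alpha,$$

and likewise for $Y'$. The bounds in Step 2 of B.1 give the integrability required by Lemma 1(ii). This proves (13).

On each interval, apply Lemma 2 to the pairs $(Y,I)$ and $(D,I)$. The $dB$-coefficient of $I$ is strictly negative, so those of $Y$ and $D$ are nonpositive. Integrate over $B^\perp$ and let $n\to\infty$, using Step 3 of B.1. We obtain $Z^{T'}\le Z^T\le0$, and (4) follows from (3). □

#### B.3. Proof of Proposition 2

(i) Since $\nu>0$, we recover $\beta$ from $X$, and we take $I=X$. The martingale property of $L^{(a)}$ is the usual nonexplosion criterion for the equation with drift $b+a\nu\vartheta$.

For affiliation, we use the path-switching idea of [23]. Fix a grid and two index vectors $x\ne y$. Let $s_1<\dots<s_m$ be the dates at which they differ, and assume that $x$ is the larger at $s_1$. Take two solutions $X,X'$ with independent drivers. Whenever the order of $x$ and $y$ reverses between $s_j$ and $s_{j+1}$, exchange the two paths from their first meeting in $[s_j,s_{j+1}]$ onward, if they meet.

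The new paths solve the same equation with exchanged drivers, which are again independent Brownian motions. By pathwise uniqueness, the joint law is unchanged. On $\{q(X)=x,\ q(X')=y\}$, continuity forces every required meeting, and the new paths have indices $x\vee y$ and $x\wedge y$. This proves (5). The same argument applies to the drift $b+\nu\vartheta$.

(ii) The Gaussian process $\int_0^tK(t-s)d\beta_s$ is continuous, and (6) is solved uniquely path by path. A weighted Gronwall estimate gives $\sup|X|\le C(1+\sup_t|\int_0^tK(t-s)d\beta_s|)$. Fernique's theorem and Novikov's condition on short intervals show that each $L^{(a)}$ is a martingale.

A nonzero, locally integrable, completely monotone kernel admits a nonnegative measure $\mathsf L$ with $\mathsf L*K=1$ [18, Theorem 5.5.4]. By stochastic Fubini, as in [2],

$$I_t:=\big(\mathsf L*(X-x_0)\big)_t=\int_0^tb(s,X_s)\,ds-\beta_t.$$

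This proves Definition 3(a). It remains to prove affiliation under $\mathbb P$, since the other measure only replaces $b$ by $b+\vartheta$.

*The inverse kernel.* For $h>0$, let $K_l=K((l+1)h)$ and write

$$\Big(\sum_{l\ge0}K_lz^l\Big)^{-1}=a_0-\sum_{j\ge1}a_jz^j.$$

Then $a_1\ge a_2\ge\dots\ge0$. This goes back to Kaluza [22], and we include a proof. By Bernstein's theorem, $K_l=K_0\langle e,\mathsf A^le\rangle$ for a unit vector $e$ and a self-adjoint operator $0\le\mathsf A\le1$. Let $\Pi$ be the projection onto $e^\perp$. Decomposing at the first return to $e$ gives

$$K_l=\sum_{j=1}^l\langle e,\mathsf A(\Pi\mathsf A)^{j-1}e\rangle K_{l-j}.$$

Thus $a_j/a_0=\langle\mathsf A^{1/2}e,(\mathsf A^{1/2}\Pi\mathsf A^{1/2})^{j-1}\mathsf A^{1/2}e\rangle$, which is nonnegative and nonincreasing. Letting $z\uparrow1$ also gives

$$a_0-\sum_{j\ge1}a_j=1\Big/\sum_lK_l\ge h\delta. \tag{14}$$

*An affiliated scheme.* With $s_i=ih$, define

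$$y_i=\sum_{j=1}^iK_{i-j}\big(hb(s_j,x_0(s_j)+y_j)-\Delta\beta_j\big).$$

Equivalently, $-\Delta\beta_i=\phi_i(y_i)-\sum_{j<i}a_{i-j}y_j$, where $\phi_i(y)=a_0y-hb(s_i,x_0(s_i)+y)$. Since $h/a_0=hK(h)\to0$, each $\phi_i$ is increasing and bi-Lipschitz for small $h$. So the scheme is well defined, and it has a density proportional to

$$\prod_i\phi_i'(y_i)\,\exp\Big[-\frac1{2h}\sum_i\Big(\phi_i(y_i)-\sum_{j<i}a_{i-j}y_j\Big)^2\Big].$$

Apart from functions of single coordinates, its logarithm is the sum over $j<l$ of

$$h^{-1}y_j\Big[a_{l-j}\phi_l(y_l)-y_l\sum_{i>l}a_{i-j}a_{i-l}\Big].$$

By (7) and (14), $\phi_l'\ge\sum_{m\ge1}a_m$. Also $a_{i-j}\le a_{l-j}$ for $i>l$. Hence the bracket is nondecreasing in $y_l$, and each term is supermodular. The density satisfies (5), and by (F1) so do its grids.

*The limit.* The step kernels converge to $K$ in $L^2(0,\bar T)$, and $b(t,X_t)$ is continuous in $L^2$. Thus $X-x_0$ satisfies the scheme up to errors that tend to zero in $L^2$, uniformly in $i$. In the norm $\max_ie^{-\lambda s_i}\|y_i\|_2$, the scheme is a contraction with constant at most

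$$\operatorname{Lip}(b)\,e^{\lambda h}\int_0^\infty e^{-\lambda t}K(t)\,dt<\tfrac12$$

for large $\lambda$ and small $h$. So the finite-dimensional laws converge. Inequality (5) passes to the limit when the cut points are not atoms. Approximating general cut points from above completes the proof. □

#### B.4. Proof of Proposition 3

Let $\tilde{\mathbb P}$ be the measure under which $B_t+\kappa\theta t$ is a Brownian motion. Then $X$ is centered Gaussian. For bounded smooth $r$ with bounded $r_x$, put

$$y(T,a)=-\frac1\kappa\ln\tilde{\mathbb E}\exp\Big(-\kappa\int_0^Tr(s,X_s+aK(s))\,ds\Big).$$

There is no outside news, so (10) gives the largest solution exactly. By the Clark–Ocone formula, $Z^T$ has a version that is continuous in probability, with $Z_0^T=-\partial_ay(T,0)$.

Suppose that the rule holds for every such $r$ nondecreasing in $x$. Applying it to $r(s,x+aK(s))$ shows that $y(3,a)-y(3/2,a)$ is nondecreasing in $a$. Take $r=w_1(t)\phi_1(x)+w_2(t)\phi_2(x)$. Let $w_j$ tend to the unit mass at $j$. Then let $\phi_1$ and $\phi_2$ increase to $\infty\cdot\mathbf 1_{x>0}$ and $\infty\cdot\mathbf 1_{x>l}$. We find that

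$$\tilde{\mathbb P}\big(X_2+aK(2)\le l\ \big|\ X_1+aK(1)\le0\big)$$

is nonincreasing in $a$ for every $l$. So the conditional mean of $X_2+aK(2)$ is nondecreasing in $a$.

That mean is at most $a(K(2)-cK(1))$, where $c$ is the regression coefficient of $X_2$ on $X_1$. Since $K(s+1)/K(s)$ is strictly decreasing,

$$c=\frac{\int_0^1K(s)K(s+1)\,ds}{\int_0^1K(s)^2ds}>\frac{K(2)}{K(1)}.$$

The mean therefore tends to $-\infty$ as $a\to\infty$, a contradiction. □

#### B.5. Proof of Theorem 2

We use the power transformation of [31, 29]. Take $(a,c)=(\kappa,\kappa\varrho^2)$ for log-MV and $(a,c)=(k,\gamma(1-k\varrho^2))$ for CRRA. Define $Y^T\ge0$ by

$$M_t:=L_t^{(a)}e^{-c\int_0^tV^ads-cY_t^T}=\mathbb E_t\big[L_T^{(a)}e^{-c\int_0^TV^ads}\big]. \tag{15}$$

Writing $dM=-M(a\varrho\theta+cz^T)d\beta$, we obtain

$$dY^T=-\big(V^a-a\varrho\theta z^T-\tfrac c2(z^T)^2\big)dt+z^Td\beta.$$

Put $Z=\varrho z^T$ and $u=(1-k)\theta-kZ$. Write $B=\varrho\beta+\sqrt{1-\varrho^2}\beta'$ with $\beta'$ independent of $\beta$. Any stochastic exponential with $\beta$-adapted integrands and $d\beta$-integrand $-(a\varrho\theta+cz^T)$ has mean one, because its conditional mean given $\beta$ is $M_T/M_0$.

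*Log-MV.* Here (15) is formula (16) of [10]. Jensen's inequality gives $Y_t^T\le\mathbb E_tA$. The energy inequality then shows, as in B.1, that we have a solution of (2). The preceding observation applies to $\Lambda$ in (12). By Step 4 of B.1, this solution is the largest.

*CRRA.* Let $\hat W$ be the wealth under $u$. Itô's formula gives

$$G:=\hat W^{-\gamma}e^{-\gamma Y^T}=G_0\,\mathcal E\Big(-\gamma\int(u\,dB+z^Td\beta)\Big),$$

which is a martingale by the same observation. Under the measure defined by $G_T$, the process $B$ has drift $-\gamma(u+Z)=u-\theta$. Hence $W/\hat W$ is a nonnegative local martingale under this measure, for any competing wealth $W$ with the same initial value. Therefore $\mathbb E[\hat W_T^{-\gamma-1}(W_T-\hat W_T)]\le0$, and concavity proves optimality.

*Monotonicity.* By Lemma 1, $\ell=L^{(a)}_{T'}e^{-c\int_0^TV^ads}$ belongs to $\mathcal A_{T'}$. We have

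$$e^{-cY_t^T}=\mathbb E_t^{L_T^{(a)}}\big[e^{-c\int_t^TV^ads}\big],\qquad e^{-c(Y_t^{T'}-Y_t^T)}=\mathbb E_t^\ell\big[e^{-c\int_T^{T'}V^ads}\big].$$

Lemma 1(iii) shows that $Y_t^T$ and $Y_t^{T'}-Y_t^T$ belong to $\mathcal I_t$. Lemma 2 gives $z^{T'}\le z^T\le0$. □

#### B.6. Proof of Theorem 3(i)

Put $F(z)=(U')^{-1}(e^{-z})$. Then $\eta(z)=F'(z)/F(z)$ is the relative risk tolerance at wealth $F(z)$, and it is bounded above and away from zero. Both markets are complete. By the martingale method, optimal terminal wealth is $F(z+R_T^*)$, with $z$ fixed by the budget. Expectations in this proof are risk-neutral, and $\tau$ is the remaining horizon.

*Step 1: Market (M1).* This step is the continuous-time form of a result in [17]. Wealth is $w(\tau,z)=\mathbb EF(z+\sqrt\tau N-\tau/2)$ with $N$ standard normal, so $w_\tau=\frac12(w_{zz}-w_z)$. The amount in stock, $\varphi(\tau,w)=w_z$, satisfies Black's equation $\varphi_\tau=\frac12\varphi^2\varphi_{ww}$ (see [21]).

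The rule makes $\varphi(\tau,\cdot)$ convex. Letting $\tau\downarrow0$ shows that $-U'/U''$ is convex. Since it vanishes at zero, $\eta$ is nondecreasing. Thus $\ln F$ is convex, with limiting slopes $0<\eta_0\le\eta_\infty<\infty$.

*Step 2: Market (M2).* Under the risk-neutral measure, $X$ has drift $1+3X/4$. Also $R_\tau^*=X_0+\tau+\Gamma_\tau$, where $\Gamma_\tau=\frac14\int_0^\tau X\,dt-X_\tau$. The standard affine formula gives

$$\mathbb E_xe^{\eta\Gamma_\tau}=\exp\Big(-\int_0^\tau p_\eta\,ds-p_\eta(\tau)x\Big),\qquad p_\eta'=-\frac{p_\eta^2}2+\frac{3p_\eta}4-\frac\eta4,\quad p_\eta(0)=\eta, \tag{16}$$

as long as $p_\eta$ is finite. Note that $p_\eta'(0)=\eta(1-\eta)/2$. For $0<\eta\le1$, the function $p_\eta$ is nondecreasing, with limit

$$\bar p(\eta)=\big(3+\sqrt{9-8\eta}\big)/4.$$

This limit is strictly *decreasing* in $\eta$. So more risk-averse CRRA investors hold more stock in the long run, a phenomenon noted by Liu [26].

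Let $\Phi(\tau,y,x)=\mathbb E_xF(y+\Gamma_\tau)$. Since $F(y+\Gamma)\le F(y)(e^{\eta_0\Gamma}+e^{\eta_\infty\Gamma})$, the function $\Phi$ is finite and continuous for small $\tau$, and for all $\tau$ if $\eta_\infty\le1$. It is smooth for $\tau,x>0$, because the Kolmogorov equation

$$\Phi_\tau=\tfrac x2\Phi_{xx}+(1+\tfrac{3x}4)\Phi_x+\tfrac x4\Phi_y$$

satisfies Hörmander's condition. Moreover $\Phi_y>0$. By Itô's formula, the optimal weight at wealth $w=\Phi$ is $\pi(\tau,w,x)=-\Phi_x/\Phi$.

Given $w$, choose $y$ with $\Phi(\tau,y,1)=w$, and put $\chi(\tau,w)=\Phi(\tau,y,2)/w$. The map $x\mapsto\Phi$ solves $dw/dx=-w\pi(\tau,w,x)$. By comparison of ordinary differential equations, the rule makes $\chi$ nonincreasing in $\tau$. Dominated convergence gives

$$\chi(\tau,0+)=e^{-p_{\eta_0}(\tau)},\qquad\chi(\tau,\infty)=e^{-p_{\eta_\infty}(\tau)}. \tag{17}$$

So $p'_{\eta_\infty}(0)\ge0$, that is, $\eta_\infty\le1$.

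*Step 3: Long horizons.* Suppose that $\eta_1:=\eta(z_1)>\eta_0$ for some $z_1$. We use a turnpike argument in the spirit of [13]. Fix $w$, and let $\Xi=y+\Gamma_\tau$ with $X_0=1$, so that $\mathbb EF(\Xi)=w$.

By the branching property of square-root processes, starting from $X_0=2$ adds an independent variable $\Gamma'$ with $\mathbb Ee^{\eta\Gamma'}=e^{-p_\eta(\tau)}$. Convexity of $\ln F$ gives

$$w\chi(\tau,w)\ge\mathbb E\big[F(\Xi)e^{\eta(\Xi)\Gamma'}\big]\ge e^{-\bar p(\eta_1)}\big(w-\mathbb E[F(\Xi);\Xi\le z_1]\big). \tag{18}$$

Since $F(z)\ge F(z_1)e^{\eta_1(z-z_1)}$, the quantity $\mathbb Ee^{\eta_1\Xi}$ is bounded in $\tau$. By (16),

$$\eta^{-1}\ln\mathbb Ee^{\eta\Xi}=y-\tau\bar p(\eta)/\eta+o(\tau),$$

and $\bar p(\eta)/\eta$ is strictly decreasing. Hence $\mathbb Ee^{\eta_0\Xi}\to0$. For $z\le z_1$ we have $F(z)\le F(z_1)e^{\eta_0(z-z_1)}$, so the last expectation in (18) tends to zero.

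Monotonicity in $\tau$ now gives $\chi(\tau,w)\ge e^{-\bar p(\eta_1)}$ for all $\tau$ and $w$. By (17), $\bar p(\eta_0)\le\bar p(\eta_1)$, a contradiction. Thus $\eta$ is constant and at most one. □

#### B.7. Proof of Theorem 3(ii)

We need a standard gradient estimate.

**LEMMA 3.** *Let $\mathcal L$ be the generator of a diffusion with Lipschitz drift $m$ and constant invertible volatility $\Sigma$. Let $g(t,x,z)$ be locally Lipschitz, with $|\nabla g|\le C(1+|z|)$. Then $f_t+\mathcal Lf+g(t,x,\Sigma^\top\nabla f)=0$, $f(T,\cdot)=0$, has a unique classical solution with bounded gradient. The bound depends only on $C$, $T$, $\operatorname{Lip}(m)$, and an upper bound for $|\Sigma|$.*

**Proof.** Project $z$ onto a ball, which makes $g$ globally Lipschitz. Lipschitz BSDE theory [14] and interior parabolic regularity give a classical solution that is Lipschitz in $x$. Let $c(t)$ be its Lipschitz constant at time $t$.

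States started at $x$ and $x'$ with the same noise stay within $C'|x-x'|$ of each other. Subtract their BSDEs and remove the difference in $z$ by Girsanov's theorem. This gives $c(t)\le C''\int_t^T(1+|\Sigma|c(s))ds$, with $C''$ independent of the ball. By Gronwall's inequality, the projection is inactive for a large ball. Uniqueness follows by the same linearization. □

In (M3), let $V(x)=\frac12(1-k)(2+\tanh(x-1))$. Then $V'>0$ and $V''(0)>0$. The CRRA generator is

$$g=V(x_1+x_2)-k\theta z_1-\tfrac k2z_1^2-\tfrac\gamma2z_2^2,\qquad(z_1,z_2)=(-\varepsilon f_{x_1},f_{x_2}).$$

For fixed $\lambda$, Lemma 3 gives a solution $f^T$ whose gradient is bounded uniformly in $\varepsilon\le1$. The verification in B.5, now with bounded integrands, shows that the optimal weight is $(1-k)\theta+k\varepsilon f^T_{x_1}$. So the rule says that $f^{T'}-f^T$ is nondecreasing in $x_1$.

Since $z_1=O(\varepsilon)$, we have $g=V-\frac\gamma2|z|^2+O(\varepsilon)$. Applying Itô's formula to $\exp(-\gamma(f+\int V\,dt))$ shows that, as $\varepsilon\downarrow0$,

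$$f^T(0,x,0)\to f^0(T,x):=-\frac1\gamma\ln\mathbb E\exp\Big(-\gamma\int_0^TV(xe^{-\lambda s}+X_s^2)\,ds\Big),\qquad X_0^2=0.$$

If the rule held for all $\lambda$ and $\varepsilon$, we would have $f^0_{Tx}\ge0$ for all $\lambda$.

Let $\tilde{\mathbb P}$ have density proportional to $\exp(-\gamma\int_0^1V(X_s^2)ds)$. This measure does not depend on $\lambda$. Differentiation gives

$$f^0_{Tx}(1,0)=e^{-\lambda}\tilde{\mathbb E}V'(X_1^2)-\gamma\int_0^1e^{-\lambda s}C(s)\,ds,\qquad C(s)=\widetilde{\operatorname{Cov}}\big(V'(X_s^2),V(X_1^2)\big).$$

Under $\tilde{\mathbb P}$, the process $X^2$ is a diffusion with unit volatility and a smooth drift whose spatial derivatives are bounded. Its flow has a positive derivative. So $\psi(s,x)=\tilde{\mathbb E}[V(X_1^2)\mid X_s^2=x]$ satisfies $\psi_x>0$, and

$$C(s)=\widetilde{\operatorname{Cov}}\big(V'(X_s^2),\psi(s,X_s^2)\big)=sV''(0)\psi_x(0,0)+o(s).$$

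Thus $\lambda^2f^0_{Tx}(1,0)\to-\gamma V''(0)\psi_x(0,0)<0$ as $\lambda\to\infty$, a contradiction.

The final statement of the theorem follows, since the logarithmic weight $\theta/\sigma$ does not depend on the horizon. □

#### B.8. Proof of Theorem 4

The function $\hat u$ is bounded. Where the constraint is slack, $|\theta|\le C(1+|z|)$, and elsewhere $\nabla\hat u=0$ almost everywhere. Both generators therefore satisfy the assumption of Lemma 3, which gives $f^T$.

For log-MV, Step 1 of B.1 applies with $Z=-\varrho\nu f_x^T$. The exposure $\hat u$ is the projection of the unconstrained maximizer onto $[\underline u,\bar u]$, so the linear term in (9) is nonpositive for every feasible $v$.

For CRRA and any feasible exposure, $e^{-\gamma(R+f^T)}$ is a stochastic exponential with bounded integrands times a nondecreasing factor. The factor is constant for $\hat u$, which proves optimality.

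Assume (ii). Since $f_x^T$ is bounded, linearizing $g$ in $z$ in (8) gives

$$f^T(t,x)=\mathbb E\int_t^Tg(s,\tilde X_s^{t,x},0)\,ds.$$

Here $\tilde X$ has volatility $\nu$, and its drift is $m$ plus a bounded Borel function of $(t,x)$. This equation is well posed in law by Girsanov's theorem, so $\tilde X$ is strong Markov. Merging two copies at their first meeting shows that its law is stochastically nondecreasing in $x$. Hence $f_x^T\ge0$ for every horizon.

Subtracting the equations for $T$ and $T'$ gives, in the same way,

$$(f^{T'}-f^T)(t,x)=\mathbb E\,f^{T'}(T,\hat X_T^{t,x})$$

for another diffusion $\hat X$ of this type. The right side is nondecreasing in $x$, which proves (i). Conversely, $f^T(t,x)/(T-t)\to g(t,x,0)$ as $T\downarrow t$, so (i) implies (ii).

Since $\hat u$ is nonincreasing in $z$, (i) makes the stock weight nondecreasing in $T$. Finally, let $\underline u\ge0$. Where a constraint binds, the derivative of $g(t,x,0)$ with respect to $\theta$ is $\hat u\ge0$. Elsewhere $\theta\ge0$, and the derivative is $(1-k^2)\theta$ for log-MV and $(1-k)\theta$ for CRRA. So (ii) holds when $r$ and $\theta$ are nondecreasing in $x$. □
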